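# Rainbow Differential Privacy for Elections: Pairwise Optimality Characterizes Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when the ranking of the candidates in a plurality election can be published by an optimal differentially private (DP) mechanism. Two elections are neighbors if one voter changes their vote, and privacy is specified by a symmetric trade-off curve. A mechanism is optimal if it orders every pair of candidates as accurately as is possible when only that pair is running. We determine all nondegenerate curves that admit optimal mechanisms for every number of candidates. They are exactly those for which it is optimal to add lattice Gaussian noise and sort, where a lattice Gaussian is a mixture of discrete Gaussians of one scale, such as the continuous Gaussian. Consequently, Gaussian DP is the only nondegenerate one-parameter family of curves that is closed under group privacy and admits such mechanisms. For families with no additive $\delta$ term, three candidates force the same conclusion if the comparisons must be optimal at every threshold and significance level. Finally, we find the exact optimum under $\epsilon$-DP for many candidates with i.i.d. tallies supported on an interval. A lead of $m$ votes is then reversed with limiting probability at least $\frac12e^{-\epsilon m/2}(1+m\tanh(\epsilon/4))$, and geometric noise attains this for all $m$ at once.

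## 1 Introduction

Differential privacy (DP) bounds the effect of one participant on the distribution of a published result [1]. Many mechanisms satisfy a given privacy constraint, and one would like to use a mechanism that is best on every dataset. For a single count, the geometric mechanism is universally optimal under $\epsilon$-DP [2]. For histograms with three or more bins, no universally optimal $\epsilon$-DP mechanism exists [3].

A graph-based approach to this question was introduced in [4] for binary queries and developed further in [5]. The best probability of a correct answer is obtained by iterating a scalar map along a shortest path from the boundary between the two answers. Rainbow DP [6] treats larger alphabets by attaching to each dataset an ordering of the outputs, called a rainbow. Its motivating example is a vote among several candidates. Gu et al. [7] showed that an optimal mechanism exists when its distribution is fixed and constant along the boundary of each region of equal rainbows. They also gave a five-vertex example in which homogeneity fails and no optimum exists.

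Homogeneity is a severe restriction for elections. It forces a tie for first place to be treated like a tie for last place. Each *pair* of candidates, however, has a natural homogeneous boundary: when the two are tied, each should come first with probability $1/2$. Every pair therefore has its own optimal mechanism. We ask whether one private release can be optimal for all pairs together.

The answer depends on the privacy definition, so we work with arbitrary trade-off curves [8]. In one dimension, every nontrivial symmetric curve has a canonical noise distribution [9]. Multivariate analogues exist for several curves, though not for pure DP [10]. Gaussian DP has been singled out by a central limit theorem under composition [8], and Gaussian noise by a Cramér–Rao bound for additive mechanisms [11]. Work on private ranking and voting, such as [12, 13, 14], gives error rates and required margins up to constant or logarithmic factors. To our knowledge, no earlier result classifies the privacy curves under which exactly optimal rankings exist.

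### 1.1 Main Contributions

All results concern one vote per voter and neighbors that differ by one changed vote.

Theorem 1 classifies the nondegenerate privacy curves that admit optimal mechanisms for every number of candidates. If such mechanisms exist, then one of them adds lattice Gaussian noise to the tallies and sorts. That Gaussian noise works under its own curve is a short calculation, and the main content is the converse. It assumes no additivity, independence or smoothness, and it allows the published comparisons to be intransitive. It also applies to mechanisms that are optimal only on average and in the limit.

Theorem 2 is a counterpart for a fixed number of candidates and curves with no additive $\delta$ term. If every homogeneous boundary value must be served optimally, then four candidates force the curve to be that of a lattice Gaussian. Three candidates force the same for the curve that protects groups of three voters. Corollary 1 deduces from either theorem a characterization of Gaussian DP among families closed under group privacy.

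Theorem 3 gives the exact cost of many candidates under pure DP, for i.i.d. tallies supported on an interval. At an even margin $m$, the smallest error probability grows by the factor $1+m\tanh(\epsilon/4)$.

Theorems 1 and 3 rest on a decoupling lemma. With many candidates, the likelihood of any mechanism factors over the candidates in the limit. Tightness of the line-graph bound then becomes a second-order recurrence for each factor, and its positive solutions are Gaussian.

### 1.2 Organization of the Paper

Section 2 gives the setting and the two-candidate bound. Section 3 states the characterizations. Section 4 proves the one for many candidates, and Section 5 the one for few candidates. Section 6 treats pure DP. Section 7 discusses related ideas and open questions.

### 1.3 Notation

We write $\mathbb N=\{0,1,\dots\}$, $e_i$ for the $i$th unit vector, and $\Phi$ for the standard normal distribution function. The $k$-fold composition of a map $T$ is $T^k$. A *test* is a measurable function $\phi$ with values in $[0,1]$, and $P\phi$ is its mean under $P$. A *threshold test* on $\mathbb R$ equals $0$ below some point and $1$ above it. The threshold test at zero with value $1/2$ there is $\phi_*$.

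## 2 Rainbow Differential Privacy for Elections

**Definition 1** ([8]). A *privacy curve* is a continuous, concave, nondecreasing map $T:[0,1]\to[0,1]$ with $T(s)\ge s$ that is symmetric, meaning
$$t\le T(s)\iff 1-s\le T(1-t).\tag{1}$$
It is *nondegenerate* if $1/2<T(1/2)<1$. Distributions $P,Q$ are *$T$-close* if $Q(S)\le T(P(S))$ for every event $S$. A mechanism is *$T$-DP* if its output distributions on neighboring datasets are $T$-close.

This is $f$-DP with $f=1-T$. Closeness is a symmetric relation by (1). By Jensen's inequality, it extends to tests and is preserved by mixing and post-processing. Since $T$ is strictly increasing wherever it is below $1$, (1) also gives
$$T(1-T(s))=1-s\quad\text{whenever }T(s)<1.\tag{2}$$

Gaussian DP has the curve $G_\mu(s)=\Phi(\Phi^{-1}(s)+\mu)$. The curve of $(\epsilon,\delta)$-DP is
$$\min\{1,\ e^\epsilon s+\delta,\ 1-e^{-\epsilon}(1-s)+e^{-\epsilon}\delta\}.$$
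It is nondegenerate when $\delta<1/2$ and $(\epsilon,\delta)\ne(0,0)$. The operator in [7] has $\delta$ in place of $e^{-\epsilon}\delta$, but the constraint on the complementary event requires the smaller term.

**Definition 2.** The *election graph* with $q$ candidates has vertex set $\mathbb N^q$, where $x_i$ is the tally of candidate $i$. Its edges join $x$ to $x+e_i-e_j$. A *comparison mechanism* outputs bits $X_{ij}=1-X_{ji}$ for $i\ne j$, where $X_{ij}=1$ declares that $i$ is ahead of $j$. It is a *ranking mechanism* if its output is always a total order. We write $p_{ij}(x)=\mathbb P[X_{ij}=1]$ on input $x$.

The number of voters $n$ is public and indexes the components of the graph. The rainbow of $x$ is the order of its tallies. In [6, 7] a mechanism outputs one color, whereas a ranking mechanism reports the whole rainbow. Any release, together with a decision rule for each pair, defines a comparison mechanism.

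Let $F_0=1/2$, let $F_1$ be the unique solution of $t=T(1-t)$, and set
$$F_{m+2}=T(F_m),\qquad F_{-m}=1-F_m\qquad(m\ge0).$$
The sequence $(F_m)_{m\in\mathbb Z}$ is nondecreasing, and (1) gives $F_{m+2}\le T(F_m)$ for every integer $m$. The next lemma is the line-graph argument of [4, 7] for a general curve; see also [9]. Let $x^{ij}$ denote $x$ with entries $i$ and $j$ exchanged.

**Definition 3.** A comparison mechanism is *fair* if $p_{ij}(x)=p_{ji}(x^{ij})$ for all $i\neq j$ and all $x$.

**Lemma 1.** *If a comparison mechanism is $T$-DP and $x_i-x_j=m\ge0$, then*
$$\tfrac12\big(p_{ij}(x)+p_{ji}(x^{ij})\big)\le F_m.$$
*For each fixed pair $i,j$, some fair $T$-DP ranking mechanism has $p_{ij}(x)=F_{x_i-x_j}$ for all $x$.*

*Proof.* Denote the average by $\bar p(x)$. We have $\bar p(x)+\bar p(x^{ij})=1$, and concavity gives $\bar p(x)\le T(\bar p(x'))$ for neighbors $x,x'$. If $m=0$, then $\bar p(x)=1/2$. If $m=1$, then $x$ and $x^{ij}$ are neighbors, so $\bar p(x)\le T(1-\bar p(x))$ and hence $\bar p(x)\le F_1$. If $m\ge2$, move one vote from $i$ to $j$ and use induction.

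For the second claim, place $i$ above $j$ with probability $F_{x_i-x_j}$. This is $T$-DP because one voter changes the margin by at most $2$. Keep $i,j$ adjacent as a block, and order this block and the other candidates uniformly at random. Every other pair is then ordered by a fair coin. ∎

**Definition 4.** A fair $T$-DP comparison mechanism is *optimal* if it maximizes $p_{ij}(x)$ among all such mechanisms, simultaneously for all $x,i,j$ with $x_i>x_j$. By Lemma 1, this means that
$$p_{ij}(x)=F_{x_i-x_j}\quad\text{for all }x\text{ and }i\ne j.$$

Thus an optimal mechanism compares each pair as well as if no one else were running. On every dataset it minimizes, among fair mechanisms, the expectation of every nonnegatively weighted count of reversed pairs. Under any exchangeable prior on $x$, Lemma 1 shows that it minimizes the expected number of reversed pairs among all $T$-DP mechanisms.

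## 3 Optimal Ranking Mechanisms

An optimal mechanism always exists for two candidates. With three it may not, by a cycle argument in the spirit of [3].

**Example 1.** Take $\epsilon$-DP with $\epsilon>0$, three candidates and one voter. Here $F_1=e^\epsilon F_{-1}$. For an optimal mechanism, every outcome with $X_{ij}=1$ must therefore be exactly $e^\epsilon$ times as likely on $e_i$ as on $e_j$. Around the triangle $e_1,e_2,e_3$, the three log-likelihood ratios of an outcome equal $\pm\epsilon$ and sum to zero. This is impossible.

The example uses the corner of the $\epsilon$-DP curve and says nothing about smooth curves. We now describe the noise that appears in the general answer.

**Definition 5.** A real random variable $Z$ is *lattice Gaussian* with scale $\sigma>0$ if the law of $Z+1$ has density $e^{(z-1/2)/\sigma^2}$ with respect to the law $\nu$ of $Z$. Its curve is
$$T_Z(s)=\max\{\mathbb E\phi(Z+1):\ \phi\text{ a test},\ \mathbb E\phi(Z)\le s\}.$$
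A *lattice Gaussian sequence* $Z_1,Z_2,\dots$ is obtained by drawing a random lattice Gaussian law of a fixed scale and sampling i.i.d. from it.

The condition says that the measure $e^{z^2/2\sigma^2}\nu(dz)$ has period one. Equivalently, $\nu$ is a mixture of discrete Gaussians with weights proportional to $e^{-z^2/2\sigma^2}$ on cosets $\theta+\mathbb Z$. Both $N(0,\sigma^2)$ and the discrete Gaussian of [15] are examples. By periodicity, for every integer $a$,
$$Z+a\ \text{ has density }\ e^{(az-a^2/2)/\sigma^2}\ \text{ with respect to }\nu.\tag{3}$$
For a lattice Gaussian sequence, the law of $(Z_1+1,Z_2-1)$ therefore has density $e^{(z_1-z_2-1)/\sigma^2}$ with respect to that of $(Z_1,Z_2)$. Hence $W=(Z_1-Z_2)/2$ is a symmetric lattice Gaussian with scale $\sigma/\sqrt2$.

**Lemma 2.** *Let $W$ be lattice Gaussian with scale $\tau$. For every threshold test $\phi$ and real $u$,*
$$\mathbb E\phi(W+u+1)=T_W\big(\mathbb E\phi(W+u)\big),\qquad \Phi\Big(\frac{u-1}{\tau}\Big)\le\mathbb E\phi_*(W+u)\le\Phi\Big(\frac{u+1}{\tau}\Big).$$

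*Proof.* The likelihood ratio is increasing, so the identity is the Neyman–Pearson lemma.

For the inequalities, let $K_\theta$ be integer-valued with weights proportional to $e^{-(k+\theta)^2/2\tau^2}$. By monotonicity of likelihood ratios, $K_\theta$ is stochastically decreasing in $\theta$. Any ordered pair of cosets has representatives with $\theta\le\theta'<\theta+1$. Then $K_{\theta'}+\theta'$ is stochastically at most $K_\theta+\theta+1$. Mixing over cosets shows that $W$ lies stochastically between $N(-1,\tau^2)$ and $N(1,\tau^2)$. ∎

For a distribution $\pi$ on $\mathbb N$, run a comparison mechanism $\mathcal M$ on i.i.d. tallies $A_1,\dots,A_q\sim\pi$. For $a,b$ in the support of $\pi$, its *average accuracy* is
$$\operatorname{acc}_\pi(\mathcal M;a,b)=\frac1{q(q-1)}\sum_{i\ne j}\mathbb P[X_{ij}=1\mid A_i=a,\ A_j=b].$$
Our main result is the following.

**Theorem 1.** *For a nondegenerate privacy curve $T$, the following are equivalent.*

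1. *For every $q$ there is an optimal $T$-DP ranking mechanism.*
2. *There are a distribution $\pi$ with support $\mathbb N$ and $T$-DP comparison mechanisms $\mathcal M_q$, for infinitely many $q$, such that $\operatorname{acc}_\pi(\mathcal M_q;a,b)\to F_{a-b}$ for all $a>b$.*
3. *There is a lattice Gaussian sequence for which $W=(Z_1-Z_2)/2$ satisfies*
$$T_W\le T\qquad\text{and}\qquad F_m=\mathbb E\phi_*(W+m/2)\quad\text{for all }m\in\mathbb Z.$$

*In that case, sorting $x_1+Z_1,\dots,x_q+Z_q$ with uniform tie-breaking is optimal. Every lattice Gaussian sequence occurs, with $T=T_W$.*

Condition 3 says that $T$ lies above a lattice Gaussian curve and touches it at every point $F_m$. Some nondegeneracy is needed. A random ranking is optimal for $T(s)=s$, and the true ranking is optimal for $T\equiv1$. Theorem 1 is proved in Section 4.

Fairness fixes the value $1/2$ at a tie, while the framework of [7] allows any homogeneous boundary value. Suppose that a test has mean $s$ whenever $x_i-x_j=c$, where $c\ge-1$. Moving $d$ votes shows that its mean at margin $c+2d$ is at most $T^d(s)$.

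**Definition 6.** A $T$-DP mechanism for $n$ voters, with any output space, is *optimal for every boundary value* if the following holds. For all $i\ne j$, integers $c\ge-1$ and $s\in(0,1)$, some test of the output has mean $T^d(s)$ whenever $x_i-x_j=c+2d$ with $d\in\mathbb N$.

**Theorem 2.** *Let $T$ be a privacy curve other than the identity, with $T(0)=0$. Fix $q\ge3$, and put $r=3$ if $q=3$ and $r=1$ otherwise. Suppose that for infinitely many $n$, some $T$-DP mechanism is optimal for every boundary value. Then $T^r=T_W$ for a lattice Gaussian $W$.*

The proof is in Section 5. The lattice effects in both theorems are confined to a bounded number of voters, which yields the following.

**Corollary 1.**

1. *If a nondegenerate $T$ satisfies the conditions of Theorem 1, there is $\mu>0$ with*
$$G_{(k-3)\mu}\le T^k\le G_{(k+3)\mu}\quad\text{for all }k\ge3.\tag{4}$$
*Under the hypotheses of Theorem 2, the same holds with $T^r$ in place of $T$.*
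2. *Let $(T_t)_{t>0}$ be privacy curves, nondegenerate for all small $t$, with $T_s\circ T_t=T_{s+t}$. Optimal ranking mechanisms exist for all $q$ and $t$ if and only if $T_t=G_{ct}$ for some $c>0$.*
3. *If such a family has $T_t(0)=0$, then three-candidate mechanisms optimal for every boundary value exist for all $n$ and $t$ if and only if $T_t=G_{ct}$ for some $c>0$.*

*Proof.* For part 1, let $1/\mu$ be the scale of $W$ and put $s_j=\mathbb E\phi_*(W+j)$. In the setting of Theorem 1, $s_j=F_{2j}\in(0,1)$, so $T(s_j)=s_{j+1}$ for all $j\in\mathbb Z$ by (2). In the setting of Theorem 2, Lemma 2 gives the same recursion for $T^r$.

Lemma 2 also gives $|\Phi^{-1}(s_j)/\mu-j|\le1$. Every $s\in(0,1)$ thus lies in some interval $[s_j,s_{j+1}]$, and its $k$th iterate lies in $[s_{j+k},s_{j+k+1}]$. So $k$ iterations increase $\Phi^{-1}(s)/\mu$ by an amount between $k-3$ and $k+3$, which is (4).

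For necessity in part 2, apply (4) to $T_{t/k}$ with $k$ large. This gives $G_{(k-3)\mu_k}\le T_t\le G_{(k+3)\mu_k}$. Evaluating at $1/2$ shows that $(k\pm3)\mu_k\to\mu(t):=\Phi^{-1}(T_t(1/2))$. Hence $T_t=G_{\mu(t)}$. The function $\mu(t)$ is positive and additive, so it is linear. For part 3, use $T_{t/k}=(T_{t/(3k)})^3$ in the same way.

For sufficiency, take i.i.d. $Z_i\sim N(0,2/(ct)^2)$, so that $T_W=G_{ct}$. Sorting $x+Z$ is optimal by Theorem 1, whose proof shows that $x+Z$ itself is $T_W$-DP. By Lemma 2, threshold tests on differences of its coordinates satisfy Definition 6. ∎

In particular, no nondegenerate $(\epsilon,\delta)$ curve satisfies even condition 2 of Theorem 1. The upper bound in (4) forces $\delta=0$, and the lower bound then forces an infinite slope at zero.

## 4 Optimal Mechanisms for Many Candidates

We first record what it means for a privacy constraint to be tight.

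**Lemma 3.** *Let $P,Q$ be $T$-close, with densities $u,v$. Suppose that a test satisfies $P\phi=s\in(0,1)$ and $Q\phi=T(s)$, and let $\kappa$ be a supergradient of $T$ at $s$. Then, almost everywhere, $v\ge\kappa u$ on $\{\phi>0\}$ and $v\le\kappa u$ on $\{\phi<1\}$.*

*Proof.* With $S=\{v>\kappa u\}$, we have
$$\int(v-\kappa u)_+\le T(P(S))-\kappa P(S)\le T(s)-\kappa s=\int\phi\,(v-\kappa u).$$
Since $\phi\,(v-\kappa u)\le(v-\kappa u)_+$ pointwise, equality holds almost everywhere. ∎

The next lemma replaces arbitrary mechanisms by a product likelihood. Its proof uses the contraction argument from the theory of exchangeability [16, Lemma 1.3]. It is a limiting relative of the pinning lemma [17, 18].

**Lemma 4.** *Let the support $I$ of $\pi$ be an interval of $\mathbb N$. Along a sequence $q\to\infty$, let $\mathcal M_q$ be $T_q$-DP comparison mechanisms, where $T_q$ converges pointwise to a privacy curve $T$. Suppose that $\operatorname{acc}_\pi(\mathcal M_q;a,b)\to\alpha(a,b)$ for all $a,b\in I$.*

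*Then some probability space carries a bit $B$, a random probability measure $\omega$, and random functions $g_1,g_2:I\to[0,\infty)$ with the following properties.*

1. *Given $\omega$, the functions $g_1,g_2$ are independent with law $\omega$. Almost surely, $\sum_a\pi(a)g_1(a)=1$ and $\int g(a)\,d\omega(g)=1$ for every $a$.*
2. *The triples $(g_1,g_2,B)$ and $(g_2,g_1,1-B)$ have the same law.*
3. *Let $P_{a,b}$ be the law of $(g_1,g_2,B)$ reweighted by $g_1(a)g_2(b)$. Then $P_{a,b}[B=1]=\alpha(a,b)$.*
4. *The distributions $P_{a,c+1}$ and $P_{a+1,c}$ are $T$-close whenever all four indices lie in $I$.*

*Proof.* **Step 1: an infinite election.** Relabel the candidates uniformly at random before running $\mathcal M_q$, and undo the relabeling afterwards. This preserves privacy and average accuracy. It makes the joint law of the tallies $A$ and comparisons $X$ invariant under permutations.

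Each finite-dimensional marginal lives on a countable set and is tight, because the tallies have law $\pi$. Along a subsequence, all these marginals converge in total variation. The limit $(A_i,X_{ij})_{i\ne j}$ is jointly exchangeable, has i.i.d. tallies, and satisfies
$$\mathbb P[X_{12}=1\mid A_1=a,A_2=b]=\alpha(a,b).$$

Let $\mathcal H=\sigma(X,A_3,A_4,\dots)$. We claim that the conditional laws on $\mathcal H$ given $(A_1,A_2)=(a,c+1)$ and given $(A_1,A_2)=(a+1,c)$ are $T$-close. For finite $q$ they are $T_q$-close, since the two inputs are neighbors for each value of the other tallies. The monotone functions $T_q$ converge uniformly to the continuous function $T$. So the required inequality holds in the limit for events depending on finitely many coordinates. The events satisfying it form a monotone class, which proves the claim.

**Step 2: factorization.** Define
$$\xi_i(a)=\mathbb P[A_i=a\mid X,(A_l)_{l\ne i}].$$
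Let $\mathcal K\subseteq\mathcal H$ be generated by $A_3,A_4,\dots$ and the comparisons not involving candidate $2$. Deleting that candidate and renumbering preserves the law of the election. Hence $\mathbb P[A_1=a\mid\mathcal K]$ has the same distribution as $\xi_1(a)$. It is also an orthogonal projection of $\xi_1(a)$ in $L^2$. Their norms agree, so they are equal almost surely.

Thus $\xi_1$ has an $\mathcal H$-measurable version, and by symmetry so does $\xi_2$. It follows that
$$\mathbb P[A_1=a,A_2=b\mid\mathcal H]=\xi_1(a)\,\mathbb P[A_2=b\mid\mathcal H]=\xi_1(a)\xi_2(b).$$
Set $g_i(a)=\xi_i(a)/\pi(a)$ and $B=X_{12}$. By Bayes' rule, conditioning on $(A_1,A_2)=(a,b)$ has density $g_1(a)g_2(b)$ on $\mathcal H$. This gives properties 3 and 4. Exchanging candidates $1$ and $2$ gives property 2.

**Step 3: independence.** The sequence $(g_i)_{i\ge1}$ is exchangeable. By de Finetti's theorem, it is i.i.d. given a random measure $\omega$. The variable $\int g(a)\,d\omega$ has mean $\mathbb Eg_1(a)=1$ and second moment $\mathbb E[g_1(a)g_2(a)]=1$. It therefore equals $1$ almost surely, which completes property 1. ∎

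Given $\omega$, we write $Q_a$ for the probability measure $g(a)\,d\omega(g)$, and $L_a=g(a+1)/g(a)$.

*Proof of Theorem 1.* Take any lattice Gaussian sequence. By (3), the likelihood ratio of $x+e_i-e_j+Z$ to $x+Z$ depends only on $(Z_i-Z_j)/2$. Hence releasing $x+Z$ is $T_W$-DP. Sorting gives $p_{ij}(x)=H_{x_i-x_j}$, where $H_m=\mathbb E\phi_*(W+m/2)$. This proves that condition 3 implies condition 1. Moreover, $H_{-m}=1-H_m$ by symmetry and $H_{m+2}=T_W(H_m)$ by Lemma 2, so condition 3 holds for $T=T_W$.

Condition 1 clearly implies condition 2. Assume condition 2 and apply Lemma 4. Since $\alpha(a,b)+\alpha(b,a)=1$, we have $\alpha(a,b)=F_{a-b}$ for all $a,b\in\mathbb N$.

**Step 1: margin two gives a recurrence.** Let $\kappa$ be a supergradient of $T$ at $1/2$. It is positive because $T(1/2)<1$. Fix $a\ge1$ and put
$$D(g,h)=g(a+1)h(a-1)-\kappa\,g(a)h(a).$$
The event $\{B=1\}$ has probability $1/2$ under $P_{a,a}$ and $T(1/2)$ under $P_{a+1,a-1}$. By Lemma 3, almost surely $D(g_1,g_2)\ge0$ when $B=1$ and $D(g_1,g_2)\le0$ when $B=0$. By property 2 of Lemma 4, the opposite inequalities hold for $D(g_2,g_1)$. Therefore
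$$D(g_1,g_2)\,D(g_2,g_1)\le0\quad\text{almost surely}.$$
This condition is closed in the product topology. For almost every $\omega$, it thus holds on all of $\operatorname{supp}\omega\times\operatorname{supp}\omega$. On the diagonal it reads $D(g,g)^2\le0$. Hence, almost surely,
$$g(a+1)\,g(a-1)=\kappa\,g(a)^2\quad\text{for all }a\ge1.\tag{5}$$
In particular, $g$ is either positive everywhere or supported on $\{0\}$. Thus $Q_{a+1}$ has density $L_a$ with respect to $Q_a$ for every $a\ge0$.

**Step 2: margin one gives translation invariance.** If $t\le T(s)$, then (1) and concavity give
$$\frac{1+t-s}2\le T\Big(1-\frac{1+t-s}2\Big),$$
so $t-s\le2F_1-1$. Any two $T$-close distributions are therefore at total variation distance at most $2F_1-1$.

Given $\omega$, draw $L_a$ under $Q_a$ and, independently, a copy $L'_c$ of $L_c$ under $Q_c$. Then
$$\operatorname{TV}(P_{a,c+1},P_{a+1,c})=\tfrac12\,\mathbb E\big|g_1(a+1)g_2(c)-g_1(a)g_2(c+1)\big|=\tfrac12\,\mathbb E|L_a-L'_c|.$$
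For $a=c$, the event $\{B=1\}$ shows that this distance attains the maximum $2F_1-1$. Consequently,
$$2\,\mathbb E|L_0-L_1'|-\mathbb E|L_0-L_0'|-\mathbb E|L_1-L_1'|\le0.\tag{6}$$
Let $C_0,C_1$ be the distribution functions of $L_0,L_1$ given $\omega$. Both variables have mean one. Writing $|u-v|=\int|\mathbf 1_{u\le z}-\mathbf 1_{v\le z}|\,dz$ shows that the left side of (6) equals
$$2\,\mathbb E\int\big(C_0(z)-C_1(z)\big)^2dz.$$
This is the usual formula for the energy distance [19]. Hence, for almost every $\omega$,
$$L_0\text{ under }Q_0\text{ has the same law as }L_1\text{ under }Q_1.\tag{7}$$

**Step 3: the noise is lattice Gaussian.** Under $Q_1$ we have $L_1>0$. By (7), the case in which $g$ is supported on $\{0\}$ has probability zero. So $g$ is positive, and (5) gives $L_a=\kappa^aL_0$. Now
$$1=\int L_0L_1\,dQ_0=\kappa\int L_0^2\,dQ_0\ge\kappa.$$
If $\kappa=1$, then $L_0=1$ almost surely and $P_{1,1}=P_{2,0}$, contradicting $T(1/2)>1/2$. We may therefore write $\kappa=e^{-1/\sigma^2}$ with $\sigma>0$.

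Put $Y(g)=\frac12+\sigma^2\log L_0$. Then
$$L_a=e^{(Y-a-1/2)/\sigma^2},\qquad g(a)=g(0)\,e^{(aY-a^2/2)/\sigma^2}.\tag{8}$$
Let $\nu_\omega$ be the law of $Y$ under $Q_0$. By (7), the law of $Y$ under $Q_1$ is $\nu_\omega$ shifted by one. By (8), it also has density $e^{(y-1/2)/\sigma^2}$ with respect to $\nu_\omega$. Thus $\nu_\omega$ is lattice Gaussian with scale $\sigma$.

Let $Z_1,Z_2,\dots$ be i.i.d. from $\nu_\omega$ given $\omega$, and write $Y_i=Y(g_i)$. By (3) and (8), the pair $(Y_1,Y_2)$ under $P_{a,b}$ has the law of $(a+Z_1,b+Z_2)$.

**Step 4: comparing the curves.** The statistic $(Y_1-Y_2)/2$ has the law of $W$ under $P_{1,1}$ and of $W+1$ under $P_{2,0}$. These two distributions are $T$-close, so $T_W\le T$. Sorting $x+Z$ is therefore $T$-DP, and Lemma 1 gives $H_m\le F_m$ for $m\ge1$.

Conversely, $B$ distinguishes $P_{m,0}$ from $P_{0,m}$ with average success probability $F_m$. By (8), their likelihood ratio is $e^{m(Y_1-Y_2)/\sigma^2}$. The best test is thus $\phi_*(Y_1-Y_2)$, whose average success probability is $H_m$. Hence $F_m=H_m$ for $m\ge1$, and for all $m$ by symmetry. This is condition 3. ∎

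## 5 Optimal Mechanisms for Few Candidates

With few candidates there is no decoupling. Instead, the tests in Definition 6 determine the likelihood ratios, and these must be consistent around triangles.

*Proof of Theorem 2.* Since $T(0)=0$, (1) shows that $T$ is an increasing bijection of $[0,1]$. By concavity, $T(s)>s$ on $(0,1)$. Let $T'$ denote the right derivative, except at $1$ where we take the left one. It is positive, finite and right-continuous on $(0,1)$.

Fix a large admissible $n$ and let $P_x$ be the output distribution on $x$. These distributions are mutually absolutely continuous, because $T(0)=0$ and the component is connected.

**Step 1: parallel edges have equal likelihood ratios.** Consider two edges that move a vote from $j$ to $i$ and raise the margin from $c\ge-1$ to $c+2$. Let $L,\tilde L$ be their likelihood ratios. By privacy, both lie in $[T'(1),T'(0)]$ almost surely.

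Every rational $\kappa$ in the interior of this interval is a supergradient at some $s\in(0,1)$. The test for $(c,s)$ is tight on both edges. By Lemma 3, $L>\kappa$ forces this test to equal $1$, which forces $\tilde L\ge\kappa$. Hence $L\le\tilde L$ almost surely, and equality follows by symmetry.

For $y\in\mathbb N^q$ with total $n-1$, we may therefore write
$$\log\frac{dP_{y+e_i}}{dP_{y+e_j}}=\ell_{ij}(y_i-y_j),$$
where each $\ell_{ij}(m)$ is a function of the output. The case $y_i<y_j$ follows by exchanging $i$ and $j$.

**Step 2: triangles force linearity.** Almost surely,
$$\ell_{12}(y_1-y_2)+\ell_{23}(y_2-y_3)+\ell_{31}(y_3-y_1)=0.\tag{9}$$
If $q=3$, let $w=(2,-1,-1)$ and $w'=(1,-2,1)$. If $q\ge4$, let $w=e_1-e_4$ and $w'=e_4-e_2$. Both vectors raise $y_1-y_2$ by $r$. The first fixes $y_2-y_3$, and the second fixes $y_3-y_1$. The alternating sum of (9) over $y,\ y+w,\ y+w',\ y+w+w'$ is therefore
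$$\ell_{12}(m+2r)-2\ell_{12}(m+r)+\ell_{12}(m)=0,\qquad m=y_1-y_2.$$
This is valid whenever all entries of $y$ are at least $3$. Thus, for any fixed $K$ and all sufficiently large admissible $n$, the sequence $\ell_{12}(2rk)$, $0\le k\le K$, is almost surely affine in $k$.

**Step 3: a functional equation for $T$.** Let $\phi_s$ be the test for the pair $(1,2)$ with $c=-1$. For $s<s'$, we have $\phi_s<\phi_{s'}$ on a set of positive probability. There $\phi_s<1$ and $\phi_{s'}>0$, so Lemma 3 gives
$$\log T'(T^d(s'))\le\ell_{12}(2d)\le\log T'(T^d(s))\qquad(0\le d\le rK).$$
Letting $s'\downarrow s$ shows that $\big(\log T'(T^{rk}(s))\big)_{k\le K}$ is a limit of affine sequences. Since $K$ is arbitrary, there is $\beta(s)\ge0$ with
$$\log T'(T^{rk}(s))=\log T'(s)-k\beta(s)\quad\text{for all }k\ge0.$$

Given $s<s'$, choose $j$ with $s'\le T^{rj}(s)$. Concavity gives
$$T'(T^{r(k+j)}(s))\le T'(T^{rk}(s'))\le T'(T^{rk}(s)).$$
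Letting $k\to\infty$ shows that $\beta$ is constant. If $\beta=0$, the same inequalities make $T'$ constant and $T$ the identity. So $\beta>0$. For $S=T^r$ and $\tau^2=1/(r\beta)$, the chain rule yields
$$S'(S(s))=e^{-1/\tau^2}S'(s).\tag{10}$$

**Step 4: solving the equation.** Let $U$ be uniform on $(0,1)$, and put $h=\frac12+\tau^2\log S'$ and $W=h(U)$. The variable $V=S^{-1}(U)$ has density $S'=e^{(h-1/2)/\tau^2}$, and (10) gives $h(V)=W+1$. Thus $W$ is lattice Gaussian.

Since $S'$ is nonincreasing, the best test of $U$ against $V$ at level $s$ has power $S(s)$. The statistic $h$ is sufficient for this problem, so $S=T_W$. ∎

## 6 Designing the Best Mechanism under Pure Differential Privacy

Under $\epsilon$-DP the two-candidate bound cannot be met for all pairs. Lemma 4 lets us compute what replaces it.

### 6.1 The Exact Limit

For $\epsilon>0$ and $m\ge1$, define
$$E_m=\tfrac12\,e^{-\epsilon m/2}\big(1+m\tanh(\epsilon/4)\big).$$

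**Theorem 3.** *Let the support of $\pi$ be an interval of $\mathbb N$ containing $b$ and $a=b+m$, where $m\ge1$. If $\mathcal M_q$ are $(\epsilon,\delta_q)$-DP comparison mechanisms with $\delta_q\to0$, then*
$$\limsup_{q\to\infty}\ \operatorname{acc}_\pi(\mathcal M_q;a,b)\le1-E_m.$$
*Adding i.i.d. integer noise with weights proportional to $e^{-\epsilon|z|/2}$ and sorting, with uniform tie-breaking, is $\epsilon$-DP. It reverses a lead of $m$ with probability exactly $E_m$, for every $m$ and on every dataset.*

*Proof.* Pass to a subsequence that attains the limit superior and along which all average accuracies converge. Apply Lemma 4 with the curve of $\epsilon$-DP.

**Step 1: the budget splits.** For all admissible $c,c'$, the products $g_1(c+1)g_2(c')$ and $g_1(c)g_2(c'+1)$ are almost surely within a factor $e^\epsilon$ of each other. Fix a typical $\omega$. Integrating over $g_2$ shows that $g(c)$ and $g(c+1)$ vanish together, so $g$ is positive on $I$. Thus $L_c(g_1)\le e^\epsilon L_{c'}(g_2)$.

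Let $\epsilon_1=\sup_c\operatorname{ess\,sup}\log L_c$ and $\epsilon_2=\epsilon-\epsilon_1$. Independence of $g_1,g_2$ gives
$$e^{-\epsilon_2}\le L_c\le e^{\epsilon_1}\quad\text{for all }c.$$
Both $\epsilon_1$ and $\epsilon_2$ are nonnegative, since $L_c$ has mean one under $Q_c$. Every test therefore satisfies
$$Q_a\phi\le R^m(Q_b\phi),\qquad R(s)=\min\{e^{\epsilon_1}s,\ 1-e^{-\epsilon_2}(1-s)\}.\tag{11}$$
The map $R$ is an asymmetric form of the pure DP operator in [7].

**Step 2: accuracy is bounded by an area.** The bit $B$ distinguishes $P_{a,b}$ from $P_{b,a}$ with average success probability $\alpha(a,b)$. The best test selects the candidate with the larger value of $g(a)/g(b)$. Break ties using independent uniform labels.

Given $\omega$, condition on the trailing candidate's function and label. Let $s$ be the probability that an independent draw from $Q_b$ beats this candidate. Then $s$ is uniform on $[0,1]$. By (11), a draw from $Q_a$ wins with probability at most $R^m(s)$. Hence
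$$\alpha(a,b)\le\mathbb E\int_0^1R^m(s)\,ds.\tag{12}$$

**Step 3: the even split is best.** If $\epsilon_1\epsilon_2=0$, the integral is $1/2\le1-E_m$. Otherwise, let $Z$ have weights proportional to $e^{-\epsilon_1z}$ for integers $z\ge0$ and $e^{\epsilon_2z}$ for $z\le0$. Let $\Psi$ be the survival function of $Z$ plus an independent uniform variable on $[0,1]$. Checking $y\ge1$ and $y\le1$ separately gives $\Psi(y-1)=R(\Psi(y))$. With $Z'$ an independent copy of $Z$, it follows that
$$1-\int_0^1R^m(s)\,ds=\mathbb P[Z'-Z>m]+\tfrac12\mathbb P[Z'-Z=m].\tag{13}$$

The characteristic function of $Z'-Z$ is
$$\prod_{k=1}^2\frac{c_k}{c_k+\sin^2(\theta/2)},\qquad c_k=\sinh^2(\epsilon_k/2).$$
Its $k$th factor belongs to a symmetric geometric variable, for which the tail expression in (13) equals $\frac12e^{-\epsilon_km}$. Put $h=\epsilon/2$, $\epsilon_1=h-t$ and $\epsilon_2=h+t$. For $t\ne0$, partial fractions show that (13) equals
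$$\frac{c_2e^{-\epsilon_1m}-c_1e^{-\epsilon_2m}}{2(c_2-c_1)}=\frac{e^{-hm}}2\left(\cosh mt+\frac{\cosh h\cosh t-1}{\sinh h}\cdot\frac{\sinh mt}{\sinh t}\right).$$
Since $\cosh\ge1$ and $\sinh mt/\sinh t\ge m$, this is at least $E_m$. By continuity, (13) equals $E_m$ at $t=0$. With (12), this proves the bound.

The case $t=0$ is the stated noise distribution. The resulting mechanism is $\epsilon$-DP because a changed vote alters two tallies by one each. ∎

### 6.2 Numerical Results

For even $m$, the two-candidate error is $1-F_m=\frac12e^{-\epsilon m/2}$. The table compares it with $E_m$ for $\epsilon=\log1.2$. The ratio grows linearly in $m$, whereas under Gaussian DP the corresponding ratio is exactly one.

| Lead $m$ | 10 | 20 | 40 | 80 |
|---|---|---|---|---|
| Two candidates | 0.201 | 0.081 | 0.013 | 0.00034 |
| Many candidates | 0.292 | 0.154 | 0.037 | 0.00158 |
| Ratio | 1.46 | 1.91 | 2.82 | 4.64 |

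## 7 Discussions

### 7.1 Contributions

The negative results in [3, 7] keep the privacy definition fixed and exhibit a query or boundary condition with no optimum. We kept the query fixed and considered all nondegenerate privacy curves. For pairwise comparison of plurality tallies, optimal mechanisms exist for every number of candidates exactly when the curve is Gaussian up to the lattice effects in Theorem 1. This gives a reason to use Gaussian DP that concerns a single release and does not involve composition.

### 7.2 Classical Characterizations of the Gaussian

Sorting scores after adding independent Gaussian errors is Thurstone's model of comparative judgment [20]. It is optimal here because the difference of two noisy tallies is sufficient for a transfer between them. For noise already known to be additive and independent, this resembles the Kac–Bernstein characterization of the Gaussian by independence of sum and difference [21]. Likewise, (9) is a Pexider equation, of the kind behind Gauss's derivation of the normal law. In our setting the mechanism is arbitrary, and the additive noise is extracted from tightness of the privacy constraints.

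### 7.3 Further Directions

Theorem 1 uses compactness, so it does not give the number of candidates at which a particular curve first fails. In Theorem 2 we have not determined which lattice Gaussian curves occur for a fixed $q$. The analogue of Theorem 3 for fixed $\delta>0$ is also open. Finally, we have not treated ballots that support several candidates, neighbors defined by adding a voter, or losses that depend only on the announced winner.
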